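# The Phase Transition of Gaussian Mixtures Based IRLS and the Cost of Dynamic Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—The iteratively re-weighted least squares (IRLS) methods of Ravazzi and Magli fit a two-state Gaussian mixture to each iterate and converge quadratically near a sparse solution. In this paper we ask how weak an entry such a mixture can still detect once it has adapted to the strong ones. For the hard-decision method, with Gaussian matrices and sublinear sparsity, we find the sharp recovery threshold as an explicit function of the signal amplitudes, with a converse valid for any number of iterations. For $k$ Gaussian amplitudes in dimension $n$ the threshold is about $0.856\,k\log(n/k)$, against $2k\log(n/k)$ for Basis Pursuit. However, the threshold also grows with the logarithm of the dynamic range, and can exceed that of Basis Pursuit by any factor. We further prove that, for almost every matrix with at most $n-2$ rows, the soft-decision method fails on some 2-sparse signal.**

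***Index Terms*—Compressed sensing, dynamic range, Gaussian scale mixtures, iteratively re-weighted least squares, phase transitions.**

## I. Introduction

A $k$-sparse signal in $\mathbb R^n$ with $k\ll n$ is recovered by Basis Pursuit (BP) from about $2k\log(n/k)$ Gaussian measurements, whatever its nonzero amplitudes [3]. Non-convex IRLS methods [2] often need fewer in practice, but their guarantees are mostly local.

Ravazzi and Magli [1] introduced IRLS methods whose weights come from a mixture of two centered Gaussians, with both variances learned from the iterates. They established local quadratic convergence and observed a better sparsity-undersampling tradeoff than that of BP. Their hard-decision method, ML-IRLS, performed well on uniform amplitudes and poorly on amplitudes $\pm1$.

A distinctive feature of this model is that one variance must describe all the detected entries. This leads to our question: *which weak entries remain detectable after the mixture has adapted to the strong ones?*

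Let $r_1\ge\dots\ge r_k>0$ be the nonzero magnitudes of the signal, $E_j=\sum_{i\ge j}r_i^2$, and $L=\log(n/k)$. We prove that the phase transition of ML-IRLS, started from the least squares solution, occurs at

$$m^\star=\max_{j\le k}m_j,\qquad m_j=\frac1{r_j^2}\min\Big\{2LE_1,\ E_j\Big(4L+\log\frac{E_1}{E_j}\Big)\Big\}\tag{1}$$

measurements (Theorem 1). Unequal amplitudes reduce $E_j/r_j^2$, which gives the advantage over BP. They also increase $\log(E_1/E_j)$, so that strong entries mask weak ones even after they have been estimated accurately. Theorem 2 shows that masking persists for soft decisions and for general matrices.

### A. Outline of the paper

Section II recalls the algorithms. Section III explains the origin of (1) and discusses earlier work. The results are stated in Section IV and illustrated in Section V, and Section VI concludes. The theorems are proved in the Appendix.

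### B. Notation

For $U\subseteq[n]$, the vector $x_U$ equals $x$ on $U$ and zero elsewhere, and $A_U$ consists of the columns $A_i$, $i\in U$. We write $r(x)_j$ for the $j$-th largest magnitude in $x$, $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_G^2=x^\top Gx$. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$.

## II. The sparse recovery problem

We observe $y=Ax^\star$, where $A\in\mathbb R^{m\times n}$ and $x^\star$ has support $S$ of size $k$. Given a sparsity guess $K$, put $p=K/n$.

### A. ML-IRLS

Up to an affine transformation, the cost function [1, eq. (19)] is

$$\mathsf J=\frac{\|x_{T^c}\|^2+\epsilon^2}{\alpha}+\frac{\|x_T\|^2+\epsilon^2}{\beta}+n\log\alpha+|T|\,\ell,\qquad \ell=\log\frac\beta\alpha+2\log\frac{1-p}{p}.$$

Here $T$ is the estimated support and $\alpha,\beta$ are the two variances. Starting from $T_0=\emptyset$ and $\epsilon_0=1$, ML-IRLS computes

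$$\begin{aligned}
x^{(t+1)}&=\arg\min_{Ax=y}\ \|x_{T_t^c}\|^2/\alpha_t+\|x_{T_t}\|^2/\beta_t,\\
T_{t+1}&=\{i:\ (x_i^{(t+1)})^2(1/\alpha_t-1/\beta_t)\ge\ell_t\},\\
\epsilon_{t+1}&=\min\{\epsilon_t,\ r(x^{(t+1)})_{K+1}/n\},\\
\alpha_{t+1}&=\frac{\|x^{(t+1)}_{T_{t+1}^c}\|^2+\epsilon_{t+1}^2}{n-|T_{t+1}|},\qquad
\beta_{t+1}=\frac{\|x^{(t+1)}_{T_{t+1}}\|^2+\epsilon_{t+1}^2}{|T_{t+1}|}.
\end{aligned}\tag{2}$$

As noted in [1], none of these steps increases $\mathsf J$. The support update is the exact minimizer prescribed by [1, eq. (21)]. The closed form displayed there has an extra factor 2 under the square root, which does not follow from that equation.

### B. EM-IRLS

The soft-decision method starts from $\pi^{(0)}=\mathbb 1$ and minimizes $\sum_i\omega_i^{(t)}x_i^2$ subject to $Ax=y$, where $\omega_i^{(t)}=\pi_i^{(t)}/\alpha_t+(1-\pi_i^{(t)})/\beta_t$. Its beliefs are updated by

$$\frac{1-\pi_i^{(t+1)}}{\pi_i^{(t+1)}}=\frac p{1-p}\sqrt{\frac{\alpha_t}{\beta_t}}\exp\Big(\frac{(x_i^{(t+1)})^2}{2}\Big(\frac1{\alpha_t}-\frac1{\beta_t}\Big)\Big).\tag{3}$$

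The other updates are those of (2), with the indicators of $T^c$ and $T$ replaced by $\pi$ and $1-\pi$ in all sums.

## III. Support detection with two variances

### A. Basic idea

The following calculation is heuristic. Suppose that the undetected entries have total energy $E$. Least squares spreads their contribution over all coordinates, so that $\alpha\approx mE/n^2$, while an undetected entry appears in the iterate as about $(m/n)x_i^\star$. It therefore passes the test in (2) when

$$m(x_i^\star)^2\ge E\ell.$$

At first $E=E_1$, the ratio $\beta/\alpha$ is moderate, and $\ell\approx2L$. This gives the first term in (1). After a few iterations $\beta\approx E_1/k$, so that $\ell\approx4L+\log(E_1/E)$. This gives the second term.

Two obstacles stand in the way of a proof. False detections are rarely removed, so they may accumulate. Moreover, a converse must exclude a slow escape over arbitrarily many iterations, all of which use the same matrix.

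### B. Relation to prior literature

The quadratic rate in [1] assumes that the support is essentially identified already. For other IRLS schemes, [4] proves a global rate in the convex case, [2] and [5] prove local superlinear rates, and [6] constructs instances on which the method of [2] fails. Khajehnejad *et al.* [7] show that two-step reweighted $\ell_1$-minimization improves on BP for suitable amplitudes, without locating its transition.

The closest sharp result is that of Takeuchi [8], who determines the constant multiplying $k\log(n/k)$ for Bayesian message passing. A recursion for the energy below a threshold arises there too. That algorithm knows the amplitude distribution, which does not vary with $n$.

Our reformulation of ML-IRLS resembles stagewise orthogonal matching pursuit [9] and hard thresholding pursuit [10]. For greedy methods, [11] gives a sufficient sample size and [12] quantifies the benefit of decaying amplitudes. The reluctance of a Bayesian test to accept a very diffuse alternative is the Lindley–Bartlett effect [13], and the last term of (1) is its cost in measurements. To our knowledge, neither a sharp threshold nor this cost has been established for the methods of [1].

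## IV. Theoretical results

### A. The phase transition of ML-IRLS

**Assumption 1.** *There are constants $\gamma\in(0,1)$ and $C_0\ge2$ such that:*

*(a) $A$ has independent $\mathcal N(0,1/m)$ entries, $\log k/\log n\to\gamma$, and $kL/C_0\le m\le C_0kL$;*

*(b) $x^\star$ is deterministic, $r_k\ge n^{-C_0}\|x^\star\|$, and $r_1\le L^{C_0}\|x^\star\|/\sqrt k$;*

*(c) $k\le K\le C_0k$, and $0<\alpha_0<\beta_0$ are chosen so that $k/L\le|T_1|\le k/\sqrt L$.*

Condition (b) allows any polynomial dynamic range but excludes isolated dominant spikes. Condition (c) concerns the initial variances, which [1] leaves free. It holds if the first test retains the $\lceil K/\log(n/K)\rceil$ largest entries of the least squares solution.

**Theorem 1** (Phase transition)**.** *Let Assumption 1 hold, fix $\mu\in(0,1)$, and let $j=j(n)\in[k]$. With high probability ML-IRLS has the following properties.*

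*(i) If $m\ge(1+\mu)m^\star$, there is $t^*=O(\log n/\log\log n)$ such that*
$$\|x^{(t^*+1+s)}-x^\star\|\le n^{-2^s}\|x^\star\|\qquad\text{for all }s\ge0.$$

*(ii) If $m\le(1-\mu)m_j$, then*
$$\inf_{t\ge1}\|x^{(t)}-x^\star\|^2\ge(1-o(1))E_j.$$
*In particular, recovery fails if $m\le(1-\mu)m^\star$.*

*(iii) If $m\ge(1+\mu)m_i$ for all $i<j$, then*
$$\limsup_{t\to\infty}\|x^{(t)}-x^\star\|^2\le(1+o(1))E_j.$$

When the hypotheses of (ii) and (iii) both hold, the final squared error is $(1+o(1))E_j$. The algorithm thus stalls at the first rank $j$ for which it has fewer than $m_j$ measurements.

### B. An obstruction for EM-IRLS

**Theorem 2** (Masking)**.** *Let $A$ have rank $m$, and suppose that its row space contains no nonzero $(k+1)$-sparse vector. Fix $1\le K<n$ and $\alpha_0,\beta_0>0$. If EM-IRLS recovers a nonzero $k$-sparse $x^\star$, in the sense that $x^{(t)}\to x^\star$, then there is $j\notin S$ such that it fails to recover $x^\star+\zeta\mathbb 1_{\{j\}}$ for every sufficiently small $\zeta\ne0$.*

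Taking $k=1$, for almost every matrix with $m\le n-2$ some 2-sparse signal is not recovered. Hence the local theorem of [1] has no global counterpart under the null space property.

## V. Examples

*1) Random amplitudes:* Let the nonzero entries be independent copies of a variable $X$ with bounded density and a finite exponential moment, drawn independently of $A$. Assumption 1(b) then holds with high probability, and in probability

$$\frac{m^\star}{kL}\to\sup_{\tau>0}\frac{\min\{2\,\mathbb EX^2,\ 4\,\mathbb E[X^2;|X|\le\tau]\}}{\tau^2}.\tag{4}$$

Indeed, the term $\log(E_1/E_j)$ adds at most $(k-j+1)\log(E_1/E_j)$ to $m_j$. For any fixed $\delta>0$, this is $O(\delta kL)$ if $k-j<\delta k$ and $O(k)$ otherwise. Without that term, (1) is the empirical version of (4), and the Glivenko–Cantelli theorem applies.

*2) Two levels:* Let half the nonzero entries have magnitude 1 and half have magnitude $(k/n)^b$, with $b>0$ fixed. The maximum in (1) is attained at the first weak entry and equals $(2+b+o(1))kL$.

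| Amplitudes | ML-IRLS | BP |
|---|---|---|
| Centered Gaussian | $\approx0.856$ | 2 |
| Uniform on $[-1,1]$ | $2^{5/3}/3\approx1.058$ | 2 |
| $\pm1$ | 2 | 2 |
| Two levels | $2+b$ | 2 |

TABLE I. Asymptotic thresholds in units of $k\log(n/k)$.

In the two-level example, each additional 10 dB between the levels costs about $1.15k$ measurements, to leading order.

## VI. Concluding remarks

The growth of $\beta/\alpha$ produces quadratic convergence, but it also raises the detection threshold. Formula (1) gives the resulting tradeoff for ML-IRLS. Our error terms decay slowly, so its constants need not be accurate in small dimensions. We have not determined the thresholds of EM-IRLS or of the third variant in [1], nor treated initializations outside Assumption 1(c).

## Appendix

### A. Preliminary results

Sections A–D prove Theorem 1. We use only that $\epsilon_t$ is non-increasing and at most $r(x^{(t)})_{K+1}/n$, so we may normalize $\|x^\star\|=1$. Constants $c,C>0$ depend only on $\gamma,C_0,\mu$, and $n$ is large. Put

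$$d=m/n,\qquad f=L^{-1/5},\qquad\eta=\mu/10,$$
$$\psi(a)=a\big(4L+\log(1/a)\big),\qquad \mathcal E(\theta)=\sum_{i:\,|x_i^\star|\le\theta}(x_i^\star)^2.$$

Then $L\asymp\log n$ and $d\le n^{-c}$. The function $\psi$ is increasing and concave on $[0,2]$, with $\psi(0)=0$.

Let $W=(dAA^\top)^{-1}$ and $G=A^\top WA$, so that $dG$ is the orthogonal projection onto the row space of $A$. Define

$$R_t=\frac{\beta_t}{\alpha_t},\quad a_t=\frac{n\alpha_t}d,\quad \lambda_t=\frac1{d(R_t-1)},\quad q_t=\frac{R_t}{1+d(R_t-1)},\quad\theta_t^2=\frac{a_t\ell_t}{m(1-1/R_t)}.$$

For $R_t>1$, let $v^t$ minimize $\|x^\star-v\|_G^2+\lambda_t\|v\|^2$ among vectors supported on $T_t$, and set

$$e^t=x^\star-v^t,\quad \rho_t=\|e^t\|_G^2,\quad g^t=Ge^t,\quad u^t=v^t+g^t=x^\star+(G-I)e^t.$$

Comparison with $v=x^\star_{T_t}$ gives

$$\rho_t\le\|x^\star_{T_t^c}\|_G^2+\lambda_t.\tag{5}$$

An index *enters* at step $t$ if it lies in $T_{t+1}\setminus T_t$, and *leaves* if it lies in $T_t\setminus T_{t+1}$.

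**Lemma 1.** *If $R_t>1$, then $x^{(t+1)}=v^t+dg^t$ and $g^t_{T_t}=\lambda_tv^t$. Thus $x_i^{(t+1)}$ equals $du_i^t$ off $T_t$ and $dq_tu_i^t$ on $T_t$. An index outside $T_t$ enters exactly when $|u_i^t|\ge\theta_t$, and an index of $T_t$ leaves exactly when $|u_i^t|<\theta_t/q_t$.*

*Proof:* We have $\|x_{T^c}\|^2+\|x_T\|^2/R=\min_v\{\|x-v\|^2+\|v\|^2/(R-1)\}$, with $v$ supported on $T$. Minimizing first over $Ax=y$ gives $x=v+dG(x^\star-v)$, with value $d(\|x^\star-v\|_G^2+\lambda\|v\|^2)$. The rest follows from optimality in $v$ and from (2). ∎

Note that $q_t\ge\max\{1,\frac12\min(R_t,1/d)\}$ and $\|x^{(t+1)}-x^\star\|^2=\|e^t\|^2-d\rho_t$.

**Lemma 2.** *With high probability:*

*(a) $\|W-I\|\le C\sqrt d$.*

*(b) For all $|U|\le k$ and $V=S\cup U$, both $\|A_V^\top A_V-I\|$ and $\|G_{VV}-I\|$ are at most $C\sqrt{1/L+|U|/k}$.*

*(c) $\|A^\top y\|_\infty\le Cr_1$.*

*(d) Among the numbers $m(A_i^\top y)^2/\|y\|^2$, $i\notin S$, at least $k$ exceed $1.5L$ and at most $k/\sqrt L$ exceed $2L$.*

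*(e) If $U\subseteq S^c$, $k/\sqrt L\le|U|\le k$, and $z$ lies in the span of $A_S$, then $m\|A_U^\top z\|^2\le2.2L|U|\|z\|^2$.*

*Proof:* The singular values of a standard Gaussian $N_1\times N_2$ matrix, $N_1\ge N_2$, lie within $\sqrt{N_2}+s$ of $\sqrt{N_1}$, except with probability $2e^{-s^2/2}$ [14]. Taking $s=\sqrt m$ gives (a). Taking $s^2=4(|U|\log n+k)$, a union bound and (a) give (b).

For (c), $A_i^\top(y-x_i^\star A_i)$ is conditionally Gaussian with variance $O(1/m)$, and $r_1\ge k^{-1/2}$. The numbers in (d) are independent squared standard Gaussians, so (d) follows from Gaussian tail estimates and Chebyshev's inequality.

For (e), apply [14] to the $k\times|U|$ projection of $\sqrt mA_U$ onto the span of $A_S$, with $s^2=2.1L|U|$. There are at most $e^{(1+o(1))L|U|}$ sets of each size, and $k=o(L|U|)$. ∎

We work on this event. By (b), for all $z\in\mathbb R^m$ and $\tau>0$,

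$$\min\big\{k,\ \#\{i:|A_i^\top z|\ge\tau\}\big\}\le C\|z\|^2/\tau^2.\tag{6}$$

The next lemma counts false detections along a whole trajectory. Fix a deterministic $B\subseteq S$, and let $b(H)$ be the component of $Ax_B^\star$ orthogonal to the span of $A_H$.

A *history* is a sequence of index sets $H_1,U_1,\dots,H_M,U_M$ with $M\le L/\sqrt{\log L}$, in which each $U_h$ is disjoint from $B$ and from all sets preceding it. It is *realized* if

$$m(A_i^\top b(H_h))^2>2.2L\|b(H_h)\|^2\qquad\text{for all }h\text{ and }i\in U_h.\tag{7}$$

With $U=\bigcup_hU_h$ and $H_0=\emptyset$, put

$$\nu_1=|U|,\qquad \nu_2=\Big|\bigcup_hH_h\setminus(B\cup U)\Big|,\qquad \nu_3=\sum_h|(H_h\triangle H_{h-1})\cap B|.$$

**Lemma 3.** *With high probability, every realized history satisfies $\nu_1\le C(\nu_2+(\nu_3\log L+k)/L)$.*

*Proof:* The columns in $U_h$ are independent of $b(H_h)$ and of the earlier conditions in (7). Hence a fixed history is realized with probability at most $e^{-1.1L\nu_1}$.

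The number of histories with given $M,\nu_1,\nu_2,\nu_3$ is at most

$$(enM/\nu_1)^{\nu_1}\,n^{\nu_2}\,2^{M(\nu_1+\nu_2)}\binom{Mk}{\nu_3}.$$

For $\nu_1\ge k/L$, its logarithm is at most $(1+o(1))L\nu_1+CL\nu_2+C\nu_3\log L+k$. If the asserted inequality fails with a large enough constant, this is at most $1.05L\nu_1$. Summing over the parameters bounds the failure probability by $n^5e^{-0.05k}$. ∎

### B. ML-IRLS: One-step estimates and the initial phase

Let $F_t=(T_1\cup\dots\cup T_t)\setminus S$ and $a_{\min}=n^{-2C_0-2}$. Call $t\ge1$ *regular* if $|F_t|\le fk$ and, for $1\le s\le t$, we have $T_s\ne\emptyset$ and $a_s\ge a_{\min}$. At a regular time, $G=I+O(\sqrt f)$ on $S\cup F_t$.

**Lemma 4.** *Time 1 is regular, with $a_1=1+o(1)$, $R_1\le CL^2$, $m\theta_1^2=(2+o(1))L$, and $\|g^0_{T_1}\|^2\ge c/L$. For every regular $t$:*

*(a) $\rho_t\le a_t\le2$, $\beta_t\le10$, $R_t\ge L$, and $2L+2\le\ell_t\le CL$. Hence $\theta_t^2\asymp a_t/k$.*

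*(b) For $1\le s\le t$,*
$$(1-2d)\sum_{h=s}^{t-1}\frac{\|v^h-v^{h-1}\|_G^2}{a_h}\le\log\frac{a_s}{a_t}+Cd.$$
*In particular $a_t\le(1+Cd)a_s$.*

*(c) If $|F_{t+1}|\le fk$, then $(1-2d)\rho_t\le a_{t+1}\le\rho_t+Cda_t$.*

*(d) $\|e^t_{S^c}\|^2\le Cfa_t$ and $\|(u^t-x^\star)_S\|^2\le Cf^2a_t$. Consequently the set*
$$Q_t=\{i\in S:|u_i^t-x_i^\star|>\eta\theta_t\}$$
*has at most $Cf^2k$ elements, and $\|x^\star_{T_{t+1}^c}\|^2\le\mathcal E((1+\eta)\theta_t)+Cf^2a_t$.*

*Proof:* If $|V\setminus S|\le fk$, then $\|(Gw)_V\|^2\le2\|w\|_G^2$ for every $w$. Since $dG$ is a projection,

$$(1-2d)\,d\|w\|_G^2\le\|d(Gw)_{V^c}\|^2\le d\|w\|_G^2.\tag{8}$$

Also $\epsilon_{t+1}\le\|e^t\|/n$, because $K\ge k$.

At the start $x^{(1)}=dg^0$ and $\rho_0=1+o(1)$, so (8) gives $a_1=1+o(1)$. By Lemma 2(a),(d) and (6), at least $k/2$ indices satisfy $m(g_i^0)^2\ge1.2L$. All indices of $T_1$ therefore do so. This gives $R_1\ge L$ and $\|g^0_{T_1}\|^2\ge c/L$. Since $\|g^0_{T_1}\|\le2$, we also have $R_1\le Cm/|T_1|\le CL^2$. The estimate of $\theta_1$ follows from $\ell_t=\log R_t+2L+O(1)$.

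We prove (a) and (b) together by induction. From $\rho_{t-1}\le2$ we get $\|x^{(t)}\|\le3$ and $\beta_t\le10$. Moreover $R_t>1$, because $T_t$ consists of the largest entries and $|T_t|<n/2$. Since $a_t\ge a_{\min}$, it follows that $0\le\ell_t\le CL$.

After iteration $t$ the cost equals $n+n\log\alpha_t+|T_t|\ell_t$, and its last term lies in $[0,Cm]$. The computation of $x^{(h+1)}$ lowers the cost by the squared weighted norm of $x^{(h+1)}-x^{(h)}$. By (8) with $V=T_h\cup T_{h-1}$, this is at least $n(1-2d)\|v^h-v^{h-1}\|_G^2/a_h$. Summation proves (b), and hence $a_t\le2$.

The squared weighted norm of $x^{(t)}$ in the weights of time $t$ is at most $n$. Optimality of $x^{(t+1)}$ thus gives $\rho_t\le a_t$. For $t\ge2$, the support test gives $\beta_t\ge\alpha_{t-1}\ell_{t-1}\ge L\alpha_t$. This completes (a).

For (c), use (8) with $V=T_t\cup T_{t+1}$. Each of the at most $2k$ leaving indices has $|x_i^{(t+1)}|<d\theta_t$.

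For (d), on $T_t\setminus S$ we have $(G-I)e^t=u^t=-(1+\lambda_t)e^t$. Hence $\|e^t_{S^c}\|\le C\sqrt f\|e^t\|$, and

$$\|((G-I)e^t)_S\|\le CL^{-1/2}\|e^t_S\|+C\sqrt f\|e^t_{S^c}\|\le Cf\|e^t\|.$$

Finally, $i\notin T_{t+1}$ implies $|u_i^t|<\theta_t$. If also $|x_i^\star|>(1+\eta)\theta_t$, then $|x_i^\star|\le C|u_i^t-x_i^\star|$. ∎

**Lemma 5.** *There is a regular time $t_0=O(\log L)$ such that:*

*(a) $|F_{t_0}|\le kL^{-1/4}$ and $a_{t_0}\le\mathcal E((1+\eta)\theta_1)+o(1)$.*

*(b) For regular $t\ge t_0$, we have $T_{t+1}\ne\emptyset$, $\lambda_t\le\sqrt d\,a_t$, and*
$$m\theta_t^2=(1+O(\log L/L))\,\psi(a_t).$$

*(c) Every regular $t$ with $a_t\le1-\eta$ satisfies $m\theta_t^2\ge(1-o(1))\psi(a_t)$.*

*Proof:* We first show that at most $Cf^2k$ indices outside $S$ enter at any regular step.

If $R_t\le d^{-1/2}$, then $\|v^t\|\le C/\lambda_t\le C\sqrt d$. Hence $\|WAe^t-y\|\le C\sqrt d$ and $a_t\ge\rho_t\ge\|y\|^2-C\sqrt d$. It follows that $\theta_t\ge\sqrt{2L/m}\,\|y\|+c/\sqrt{mL}$. Lemma 2(d) and (6) bound the number of such entries by $k/\sqrt L+CdmL$.

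If $R_t>d^{-1/2}$, then $\ell_t\ge2.4L$. For any set $U\subseteq S^c$ of entering indices with $k/\sqrt L\le|U|\le fk$, split $e^t=e^t_S+e^t_{S^c}$. Lemmas 2 and 4(d) give

$$\sqrt{2.4L|U|a_t/m}\le\|g^t_U\|\le\sqrt{2.3L|U|a_t/m}+Cf\sqrt{a_t}.$$

Thus $|U|\le Cf^2k$, as claimed.

Next put $\chi_t=\|g^0_{T_t}\|\le2$ and $D_t=T_t\setminus T_{t+1}$. Since $u^t-g^0=-(G-I)v^t$ and $u^t_{T_t}=(1+\lambda_t)v^t$, every regular time satisfies

$$\|(u^t-g^0)_{T_t}\|\le C\sqrt f\chi_t,\qquad \|u^t_{D_t}\|\le\sqrt{2k}\,\theta_t/q_t\le C/L.\tag{9}$$

While $\chi_t\ge\chi_1/2\ge c/\sqrt L$, we obtain $\|g^0_{D_t}\|\le C\sqrt f\chi_t$ and $\chi_{t+1}\ge(1-C\sqrt f)\chi_t$. The bound $\chi_t\ge\chi_1/2$ therefore persists for $O(\log L)$ steps. During them $\|u^t_{T_t\cap T_{t+1}}\|\ge\chi_t/2$, so $T_{t+1}\neq\emptyset$ and

$$R_{t+1}\ge c\,mq_t^2\chi_t^2/k\ge c\min(R_t,1/d)^2.$$

As $R_1\ge L$, the first time $t_1$ with $R_{t_1}\ge d^{-3/2}$ is $O(\log L)$. Set $t_0=t_1+1$.

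Regularity is preserved along this induction. First, $|F_{t_0}|\le Cf^2k\log L\le kL^{-1/4}$. Second, $2\rho_t\ge\|g^t_{T_t}\|^2\ge c\min(1,\lambda_t)^2/L$, where $\lambda_t\ge\sqrt d$ for $t<t_1$ and $\lambda_{t_1}\ge a_{t_1}/(10n)$. Lemma 4(c) then gives $a_t\ge n^{-5}$ up to time $t_0$.

For $t<t_1$ we have $\|x^\star_{D_t}\|\le\|g^0_{D_t}\|+C\sqrt f\le C\sqrt f$. Lemma 4(d) at time 1 yields

$$\|x^\star_{T_{t_1}^c}\|^2\le\mathcal E((1+\eta)\theta_1)+o(1).$$

Together with (5), $\lambda_{t_1}\le2\sqrt d$ and Lemma 4(c), this proves (a).

For (b), Lemma 1 gives $\rho_0-\rho_t=\|v^t\|_G^2+2\lambda_t\|v^t\|^2$, which is at least $c/L$ at $t_1$. By Lemma 4, $\rho_t\le\rho_0-c/L$ at all later regular times. The triangle inequality then gives $\|v^t\|\ge c/L$.

Whenever $\|v^{t-1}\|\ge c/L$, we have $\|x^{(t)}_{T_t}\|\ge\|v^{t-1}\|-Cd\ge c/L$. Hence $T_t\ne\emptyset$ and, if $t$ is regular,

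$$R_t\ge cL^{-3}(n/k)^2/a_t.\tag{10}$$

In the other direction, (9) and Lemma 2(c) give

$$c/L\le\|v^t\|\le2\chi_t\le Cr_1\sqrt{|T_t|}+C\sqrt d.$$

Thus $|T_t|\ge kL^{-C}$ and $R_t\le L^C(n/k)^2/a_t$. These two bounds on $R_t$ prove (b).

Finally, $a_t\le1-\eta$ implies $t\ge2$ and $\rho_{t-1}\le1-\eta/2$. Hence $\|v^{t-1}\|\ge c$, and (10) proves (c). ∎

Combining (5) with Lemmas 4 and 5, whenever $t\ge t_0$ and $t+2$ is regular,

$$a_{t+2}\le(1+o(1))\,\mathcal E((1+\eta)\theta_t)+Cf^2a_t.\tag{11}$$

### C. ML-IRLS: False detections over an unbounded time

Let $\xi\in[L^{-1/2},f]$. A *$\xi$-epoch* is an interval $[s,s']$ of regular times, $s\ge t_0$, on which $a_t>(1-\xi)a_s$. Its *checkpoints* are those of $s,s'-1,s'$ that belong to it. It is *long* if $s'\ge s+2$.

A *surprise* is an index $i\notin T_s$ that enters at a step in $[s,s'-2]$ although $|u_i^s|\le(1-\eta)\theta_s$. Thus an index entering for the first time during an epoch is either a surprise, or satisfies

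$$|u_i^\sigma|>(1-\eta)\theta_\sigma\tag{12}$$

at a checkpoint $\sigma$ no later than its entry. The next bound does not depend on the length of the epoch.

**Lemma 6.** *A $\xi$-epoch starting at $s$ has at most $C\xi(k\sqrt\xi+|F_s|)$ surprises.*

*Proof:* We may assume that the epoch is long. Let $t$ range over $[s,s'-2]$ and put

$$N_t=T_{t+1}\setminus T_t,\quad N=\bigcup_tN_t,\quad \Sigma=\sum_t\|u^t_{N_t}\|^2,\quad\Delta=\rho_s-\rho_{s'-1}.$$

We compare $\Sigma$, which records the correlations at the times of entry, with the correlations at time $s$.

By Lemma 4, $a_t=(1+O(\xi))a_s$ on the epoch and $a_{s+1}-a_{s'}=\Delta+O(da_s)$. Hence $|\Delta|\le C\xi a_s$. With $w^t=v^{t+1}-v^t$, Lemma 4(b) gives

$$\sum_t\|w^t\|_G^2\le\Delta+C\xi^2a_s.$$

On $N_t$ we have $u^t=g^t=(G+\lambda_{t+1}I)w^t$, so

$$\|u^t_{N_t}\|\le(\|G_{NN}\|^{1/2}+2\lambda_{t+1})\|w^t\|_G.$$

The crude bound $\|G_{NN}\|\le2$ gives $\Sigma\le C\xi a_s$, and hence $|N|\le C\xi k$. Lemma 2(b) now gives $\|G_{NN}-I\|\le C\sqrt\xi$, and therefore

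$$\Sigma\le\Delta+C\xi^{3/2}a_s.\tag{13}$$

Next let $N'=N\setminus T_s$ and $\phi=|F_s|/k$. The vector $w=v^{s'-1}-v^s$ is supported on $T_s\cup N'$, and $\|G_{N'T_s}\|^2\le C(\xi+\phi)$. Consequently

$$\|w\|_G^2\ge(1-C\sqrt\xi-C\phi)\|w_{N'}\|^2+\tfrac14\|w_{T_s}\|^2.$$

Completing squares in $\Delta=2\langle g^s,w\rangle-\|w\|_G^2$ gives

$$\Delta\le\frac{\|u^s_{N'}\|^2}{1-C\sqrt\xi-C\phi}+4\|g^s_{T_s}\|^2.$$

The last term is at most $Cda_s$. With (13), we obtain

$$\Sigma-\|u^s_{N'}\|^2\le C\xi(\sqrt\xi+\phi)a_s.\tag{14}$$

The left side is at least $\sum_{i\in N'}[(u_i^{t(i)})^2-(u_i^s)^2]$, where $t(i)$ is the first entry step of $i$ in the epoch. A term with $t(i)=s$ vanishes. Otherwise $|u_i^s|<\theta_s$, while $\theta_{t(i)}^2\ge(1-2\xi)\theta_s^2$ by Lemma 5(b). Every term is therefore at least $-2\xi\theta_s^2$, and each surprise contributes at least $\eta\theta_s^2$. The result follows from (14), $|N|\le C\xi k$ and $\theta_s^2\asymp a_s/k$. ∎

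**Lemma 7.** *Let $\bar t\ge t_0$ be regular and $\xi=L^{-1/2}$. Split $[t_0,\bar t]$, from left to right, into maximal $\xi$-epochs. There are at most $CL/\log L$ epochs, of which at most $C/\xi$ are long.*

*Proof:* For an epoch starting at $s$, let $\kappa_s=\mathcal E(2\theta_s)/a_s$. By Lemma 5(b), $\theta_s^2$ is multiplied by at most $1-\xi/2$ from one start to the next. Summing a geometric series for each entry of $x^\star$ gives

$$\sum_s\kappa_s\le\frac Ck\sum_s\frac{\mathcal E(2\theta_s)}{\theta_s^2}\le\frac C\xi.$$

By (11), a long epoch has $\kappa_s\ge1/2$, which proves the second claim.

At most $CL^{3/4}$ epochs have $\kappa_s>L^{-1/4}$. For any other start $s$, (11) and Lemma 4(b) bound the value of $a$ two starts later by $CL^{-1/4}a_s$. Since $a_{\min}\le a_s\le2$, there are at most $CL/\log L$ such starts. ∎

**Proposition 1.** *Fix a deterministic $B\subseteq S$. With high probability, every regular $\bar t$ such that $\|x^\star_{B^c}\|^2\le a_t/L^2$ for $1\le t\le\bar t$ satisfies*

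$$|(T_1\cup\dots\cup T_{\bar t+1})\setminus B|\le CkL^{-1/4}.$$

*Proof:* By Lemma 4(d), $\|u^t_{S\setminus B}\|^2\le Cf^2a_t$, so at most $Cf^2k$ indices of $S\setminus B$ enter per step. With Assumption 1(c) and Lemma 5(a), at most $CkL^{-1/4}$ indices outside $B$ enter before step $t_0$. We may thus assume $\bar t\ge t_0$.

Use the epochs of Lemma 7, and let $H_1,\dots,H_M$ be the sets $T_\sigma$ at their checkpoints, in order. Let $U_h$ contain all indices that satisfy (7) and belong neither to $B$ nor to a preceding set. This is a realized history with $M\le CL/\log L$.

Fix a checkpoint $\sigma$, let $\Pi$ be the projection onto the span of $A_{T_\sigma}$, and put $z=WAe^\sigma$, so that $g^\sigma=A^\top z$. Then

$$\|z-Ae^\sigma\|\le C\sqrt{da_\sigma},\qquad\|\Pi z\|\le2\|g^\sigma_{T_\sigma}\|\le C\sqrt{da_\sigma},$$

and $(I-\Pi)Ae^\sigma=b(T_\sigma)+(I-\Pi)Ax^\star_{B^c}$. Hence $\|z-b(T_\sigma)\|\le C\sqrt{a_\sigma}/L$ and $\|b(T_\sigma)\|^2\le(1+o(1))a_\sigma$.

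By (6), $|g_i^\sigma-A_i^\top b(T_\sigma)|\le\theta_\sigma/10$ for all but $Ck/L^2$ exceptional indices. For any other $i\notin T_\sigma$, condition (12) implies (7), since $m\theta_\sigma^2\ge(4-o(1))La_\sigma$ and $4(0.8)^2>2.2$.

Let $Y$ consist of the early entrants outside $B$, the surprises, and these exceptional indices. Every index outside $B$ that enters by step $\bar t$ lies in $Y\cup\bigcup_hU_h$. In particular $\nu_2\le|Y|$. Lemmas 6 and 7 give

$$|Y|\le CkL^{-1/4}+C\xi\sum_{s\text{ starts a long epoch}}|F_s|.$$

It remains to bound $\nu_3$. Call a change of membership of $i\in B$ *ordinary* if it occurs between checkpoints $\sigma$ and $\sigma+1$ and $i\notin Q_\sigma$. The initial transition and the transitions across long epochs contribute at most $k$ changes each. Thus at most $Ck(Mf^2+1/\xi)$ changes are not ordinary.

An ordinary entry requires $|x_i^\star|\ge0.9\theta_\sigma$, and an ordinary exit requires $|x_i^\star|\le0.2\theta_\sigma$. Later thresholds are at most $2\theta_\sigma$, so no ordinary exit follows an ordinary entry. Since entries and exits alternate, each index has at most two more ordinary changes than other changes. Therefore

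$$\nu_3\le Ck(Mf^2+1/\xi),\qquad \nu_3\log L/L\le CkL^{-2/5}.$$

Lemma 3 now yields

$$|(T_1\cup\dots\cup T_{\bar t+1})\setminus B|\le CkL^{-1/4}+C\xi\sum_{s\text{ starts a long epoch}}|F_s|.$$

The same inequality, applied with $\bar t=s-1$, bounds each $|F_s|$ in terms of the earlier long epochs. There are at most $C/\xi$ of these, so the discrete Gronwall inequality gives the bound $CkL^{-1/4}(1+C\xi)^{C/\xi}$. ∎

Since $L^{-1/4}=o(f)$, the case $B=S$ and Lemma 5(b) show that regularity can end only when $a_t$ falls below $a_{\min}$.

### D. Proof of Theorem 1

*1) The quadratic phase:* Suppose that there is a first non-regular time $t^*$. Lemma 4(c) gives $\|x^{(t^*)}-x^\star\|^2\le4a_{t^*}$, while $\|x^{(t^*)}_{T_{t^*}^c}\|^2\le da_{t^*}$. Hence $\|x^\star_{T_{t^*}^c}\|\le3\sqrt{a_{\min}}<r_k$, and $S\subseteq T_{t^*}$.

Assume inductively that $S\subseteq T_t\subseteq T_{t^*}$, $a_t<a_{\min}$ and $\|x^{(t)}-x^\star\|\le1/4$. Then $1/(4k)\le\beta_t\le10$ and $\lambda_t\le da_t$. On $T_t$ we have $e^t=\lambda_t(G_{T_tT_t}+\lambda_tI)^{-1}x^\star$, so

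$$\|x^{(t+1)}-x^\star\|\le\|e^t\|\le2da_t.$$

No index enters, because $\|g^t\|_\infty\le2a_t<\sqrt{a_t/m}\le\theta_t$. No index of $S$ leaves, because $\theta_t^2\le Ca_t\log(n/a_t)<r_k^2/4$. Finally, $a_{t+1}\le4\|e^t\|^2/d\le a_t^2$. This closes the induction and proves the error bound in (i) whenever $t^*$ exists.

*2) Parts (i) and (iii):* We treat (i) as the case $j=k+1$, with $E_{k+1}=0$. Let $\theta\le\theta_1$. If $i<j$ and $r_i\le(1+\eta)\theta$, the hypothesis gives

$$\min\{2L,\psi(E_i)\}\le\frac{mr_i^2}{1+\mu}\le(1-2\eta)m\theta^2<2L.$$

Thus, for every $\theta\le\theta_1$,

$$\mathcal E((1+\eta)\theta)\le E_j\quad\text{or}\quad\psi\big(\mathcal E((1+\eta)\theta)\big)\le(1-2\eta)m\theta^2.\tag{15}$$

Put $E=\mathcal E((1+\eta)\theta_1)$. All regular $t\ge t_0$ satisfy $a_t\le E+o(1)$. If $1/4\le E\le E_j$, this already gives $a_t\le(1+o(1))E_j$.

Otherwise either $E<1/4$ or the second alternative of (15) holds at $\theta_1$. In both cases Lemma 5(b) gives $\theta_t\le\theta_1$ for all regular $t\ge t_0$. Applying (15) at $\theta_t$ and using the concavity of $\psi$ gives $\mathcal E((1+\eta)\theta_t)\le\max\{E_j,(1-\eta)a_t\}$. By (11),

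$$a_{t+2}\le(1+o(1))\max\{E_j,(1-\eta)a_t\}+o(1)a_t.\tag{16}$$

If all times are regular, it follows that $\limsup_ta_t\le(1+o(1))E_j$. This proves (iii), since $\|x^{(t+1)}-x^\star\|^2=(1+o(1))\rho_t$. If some time is not regular, (iii) follows from the quadratic phase.

For $j=k+1$, inequality (16) excludes long epochs. By Lemma 7 there are only $O(L/\log L)$ regular times, which proves (i).

*3) Part (ii):* Let $B$ index the $j-1$ largest entries of $x^\star$, with ties broken deterministically, and call the indices in $S\setminus B$ *weak*. Suppose that $\bar t$ is regular and $a_t\ge(1-\eta)E_j$ for $1\le t\le\bar t$. This is true for $\bar t=1$.

Using Lemma 4(a) when $a_t>1-\eta$, and Lemma 5(c) otherwise, we have

$$m\theta_t^2\ge(1-2\eta)\min\{2L,\psi(E_j)\}.$$

The hypothesis then gives $r_j\le(1-4\eta)\theta_t$. Hence any weak index with $|u_i^t|>(1-\eta)\theta_t$ lies in $Q_t$.

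We count the weak indices that have entered by step $\bar t$, in three groups.

- Before step $t_0$ there are at most $k/\sqrt L+Cf^2k\log L$.
- Before the first time with $a_t<L^2E_j$ there are at most $CkL^{-1/4}$, by Proposition 1.
- At the remaining times, $(1-\eta)E_j\le a_t\le2L^2E_j$. These times split into $O(f^{-1}\log L)$ epochs with $\xi=f$. By Lemma 6 and (12), each contributes at most $Cf^{3/2}k+Cf^2k$ new weak indices.

The total is $o(k)$, uniformly in $\bar t$. Since $kr_j^2\le k\psi(E_j)/m\le CE_j$, these indices carry energy $o(E_j)$. Therefore

$$\rho_{\bar t}\ge(1-o(1))\|x^\star_{T_{\bar t}^c}\|^2\ge(1-o(1))E_j.$$

Lemma 4(c) gives $a_{\bar t+1}\ge(1-\eta)E_j>a_{\min}$, so the induction continues for all time. Part (ii) follows from $\|x^{(t+1)}-x^\star\|^2=(1+o(1))\rho_t$ and $\rho_0=1+o(1)$. ∎

### E. EM-IRLS: Proof of Theorem 2

In this section constants may depend on $A$, $x^\star$ and $p$. We use two published facts.

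- By [1, Proposition 2], there is a continuous function $\mathsf V$ that does not increase along EM-IRLS. Suitably scaled, at the iterates it equals $\sum_i\pi_i\log\alpha+\sum_i(1-\pi_i)\log\beta+O(1)$.
- By [15], $\|DA^\top(ADA^\top)^{-1}\|$ is bounded over all positive diagonal $D$.

By the second fact and $Ax^{(t)}=y$, for all signals near $x^\star$ the iterates satisfy $c_1\le\|x^{(t)}\|_\infty\le C_1$. We take $0<c_1<\|x^\star\|_\infty$.

Let $\sigma_t=\min(\alpha_t,\beta_t)$. By optimality, the vector with entries $\sigma_t\omega_i^{(t)}x_i^{(t+1)}$ lies in the row space of $A$, and $0<\sigma_t\omega_i^{(t)}\le1$. If the iterates converge to a $(k+1)$-sparse $\bar x$, every limit point of this vector is $(k+1)$-sparse, and hence zero. Thus

$$\sigma_t\omega_i^{(t)}\to0\qquad\text{for all }i\in\operatorname{supp}(\bar x).\tag{17}$$

Apply this to $x^\star$. The ratio of the smaller to the larger variance tends to zero, and the belief in the wider component tends to one on $S$. The larger variance therefore eventually stays in some $[c,C]$, and $\sigma_t\to0$. By (3), the same component is eventually always the wider one. By symmetry we may assume $\alpha_t\to0$.

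Infinitely often $\alpha_{t+1}\le\alpha_t$. At each such time, the update of $\alpha$ provides an index $j$ with $(x_j^{(t+1)})^2\le\alpha_t$. Pass to a subsequence on which $j$ is fixed. Then $j\notin S$, and (3) gives $\pi_j^{(t+1)}\to1$. Along this subsequence $\mathsf V\to-\infty$.

Now consider the conditions

$$\pi_j\ge\tfrac12,\qquad\alpha\le\alpha_*,\qquad\mathsf V\le\mathsf V_*,\qquad \pi_i\le\tfrac12\ \text{ for some }i\text{ with }|x_i|\ge c_1.\tag{18}$$

The last one implies $c_1^2/(2n)\le\beta\le C_1^2+2$. We claim that (18) is preserved, for all signals near $x^\star$, if $\alpha_*$ is small and then $\mathsf V_*$ is sufficiently negative.

Indeed, $\sum_i\omega_i^{(t)}(x_i^{(t+1)})^2\le\sum_i\omega_i^{(t)}(x_i^{(t)})^2\le n$, so $(x_j^{(t+1)})^2\le2n\alpha_t$. The odds (3) for $j$ are thus at most $C\sqrt{\alpha_*}\,e^n\le1$. For the largest entry of $x^{(t+1)}$ they are at least 1. Finally, $\alpha_{t+1}>\alpha_*$ would give $\mathsf V\ge n\log\alpha_*-C>\mathsf V_*$, contradicting monotonicity. This proves the claim.

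The trajectory for $x^\star$ satisfies (18) with strict inequalities at some finite time. Finitely many iterations depend continuously on the signal, so the trajectory for $x^\star+\zeta\mathbb 1_{\{j\}}$ does too when $\zeta$ is small. From then on $\sigma_t\omega_j^{(t)}\ge1/2$. For $\zeta\ne0$, (17) rules out convergence to $x^\star+\zeta\mathbb 1_{\{j\}}$. ∎
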